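# Logarithmic Width Provably Suffices to Train Deep ReLU Networks with One Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient descent trains a fully-connected ReLU network with $L$ hidden layers, one output and Gaussian initialization to loss $\epsilon$ in $\widetilde O(L^2\log\frac1\epsilon)$ iterations, up to polynomial factors in the data parameters. For $n$ samples, every hidden layer after the first needs only $m=O(\log(nL))$ neurons, and logarithmic width is necessary. The output is centered at initialization, and the weight variance exceeds that of He initialization by a factor tending to $1$. With $k$ outputs the bound grows by $\exp(O((k-1)L/m))$, and in the same regime a factor $\exp(\Omega(L/m))$ is unavoidable once $k\ge2$. For gradient flow with one output, we also prove convergence at width logarithmic in depth when the initial outputs are simply standardized, with no restriction on how the activation patterns change.

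## 1 Introduction

Convergence guarantees for randomly initialized deep networks require the width to grow with the depth. For linear networks, Du and Hu (2019) proved that width nearly linear in $L$ suffices, while Shamir (2019) and Hu, Xiao and Pennington (2020) proved exponential lower bounds for narrower networks. Du and Hu concluded that optimizing deep models requires wide layers, and suggested that their bound could indicate how much width non-linear networks need.

For ReLU networks the available bounds are much larger, of order $L^{12}$ (Zou and Gu, 2019). There are also reasons to expect failure below linear width. When $L\gg m$, the tangent kernel does not concentrate (Hanin and Nica, 2020a), and the last-layer features of different inputs become exponentially close to parallel (Jakub and Nica, 2024). This leads to the question:

> *How wide must a deep **ReLU** network with Gaussian weights be for gradient descent to fit arbitrary labels in polynomial time?*

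**Our Contribution:** Once the output is centered and its scale is chosen properly, the answer depends sharply on the number of outputs.

- With one output, width $\Theta(\log L)$ is necessary and sufficient. All layers are trained with one learning rate, and there are no skip connections or normalization layers. To our knowledge, this is the first guarantee for such networks, with independent Gaussian weights, whose running time is polynomial in depth at sublinear width.
- With a fixed number $k\ge2$ of outputs, the threshold for polynomial time in the same regime is $\Theta(L/\log L)$.
- For gradient flow with one output, it is enough to give the initial outputs mean $0$ and variance $1$. The width is again logarithmic in depth, and the proof does not require the tangent kernel to stay near its initial value.

Our model differs from that of the $L^{12}$ bound in the affine map applied to the output. Some rescaling is unavoidable, since we also show that training at the standard scale takes time $\exp(\Omega(L/m))$.

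**Our Technique:** We bound the gradient with respect to the second layer from below by applying Euler's identity for homogeneous functions to each sample separately. This bound involves only the first two layers and the outputs, so it does not deteriorate with depth. It is useful when the outputs on different samples have comparable sizes. We prove this uniformly in depth: the collapse of the features makes all inputs share almost the same random gain.

## 2 Related Work

### 2.1 Optimization for Deep Linear Neural Networks

The lower bounds of Shamir (2019) and Hu, Xiao and Pennington (2020) for Xavier-type initialization use the fact that the initial output and gradient are exponentially small. Orthogonal initialization (Hu, Xiao and Pennington, 2020) and skip connections (Zou, Long and Gu, 2020) remove the dependence of width on depth. We keep independent Gaussian weights and the plain architecture.

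We borrow two ideas from this literature. Lemma 7.1 is the perturbation argument of Du and Hu (2019). Using the decrease of the loss to stay away from degenerate points follows the deficiency margin argument of Arora, Cohen, Golowich and Hu (2019).

### 2.2 Optimization for Non-Linear Neural Networks

**Wide Networks:** Allen-Zhu, Li and Song (2019) and Zou and Gu (2019) treat ReLU networks of width polynomial in $L$, with $O(L^2)$ iterations. Du et al. (2019) need width $2^{O(L)}$ for smooth activations. Recent work still assumes width polynomial in depth (Zhou et al., 2026) or constant depth (Tsipory et al., 2026).

**Narrow Layers:** Nguyen and Mondelli (2020) analyze one wide layer followed by narrower ones, and inequality (4) below is their starting point. They control the remaining layers by a product of smallest singular values, which costs exponential factors in depth. Nguyen, Mondelli and Montúfar (2021) bound the tangent kernel of ReLU networks with one wide layer at fixed depth. Chatterjee (2022) and Lee, Choi, Ryu and No (2022) train narrow networks from specially designed initializations.

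**Output Scaling:** Centering and enlarging the output is the lazy training device of Chizat, Oyallon and Bach (2019), and Theorem 4.1 belongs to that regime. Scaling does not change the condition number of the kernel. What Theorem 4.1 adds is that this condition number, and the scale required, are polynomial in depth. Euler's identity is a standard tool in the study of margin maximization (Lyu and Li, 2020).

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_j(\cdot)$ for the $j$-th largest singular value. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries, and $\chi_K$ is the norm of a Gaussian vector in $\mathbb R^K$. For matrices $B_i$, let $B_{j:i}=B_j\cdots B_i$, with empty products equal to $I$. The exterior square $\wedge^2B$ is multiplicative in $B$ and has norm $\sigma_1(B)\sigma_2(B)$. The letters $C$ and $c$ denote large and small positive universal constants that may change from line to line.

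### 3.2 Problem Setup

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_a\in\mathbb R^k$, $\|y_a\|\le1$. Let $\phi(z)=\max(z,0)$. The network has $L\ge2$ hidden layers of widths $m_1=p$ and $m_2=\dots=m_L=m$:

$$h_0^a=x_a,\qquad z_i^a=W_ih_{i-1}^a,\qquad h_i^a=\sqrt{2/m_i}\;\phi(z_i^a),\qquad F_a=W_{L+1}h_L^a. \tag{1}$$

The parameters $\theta=(W_1,\dots,W_{L+1})$ start as independent Gaussian matrices, so (1) has the scaling of He et al. (2015). The predictions, residuals and loss are

$$f_a=\alpha F_a-b_a,\qquad r_a=f_a-y_a,\qquad \ell=\tfrac12\|r\|^2. \tag{2}$$

Here $\alpha>0$ and $b_a$ are fixed at initialization, in one of two ways.

- The **centered** model has $b_a=\alpha F_a(\theta(0))$, so all initial predictions are $0$.
- The **standardized** model, for $k=1$ and $n\ge2$, has a single bias $b_a=b$. We choose $\alpha$ and $b$ so that the $n$ initial predictions have mean $0$ and variance $1$. This is the data-dependent initialization of Salimans and Kingma (2016), applied to the output only.

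Gradient descent (GD) is $\theta(t+1)=\theta(t)-\eta\nabla\ell(\theta(t))$. We write $P=\nabla f\,\nabla f^\top\in\mathbb R^{nk\times nk}$ for the tangent kernel.

To define gradient flow for $k=1$, let $\partial F_a(\theta)$ be the convex hull of the gradients that backpropagation returns when each occurrence of $\phi'(0)$ takes any value in $[0,1]$. A gradient flow is a locally absolutely continuous solution of $\dot\theta\in-\alpha\sum_ar_a\,\partial F_a(\theta)$. The right side is locally bounded, has a closed graph and has non-empty convex values. Hence solutions exist and can be continued while they stay bounded (Aubin and Cellina, 1984, Chapter 2).

Let $\lambda\le1$ be the smallest eigenvalue of the $n\times n$ matrix with entries $2\,\mathbb E[\phi(g^\top x_a)\phi(g^\top x_{a'})]$, where $g$ is a Gaussian vector. It does not depend on the depth, and we assume $\lambda>0$. This holds whenever no two inputs are parallel, because each function $g\mapsto\phi(g^\top x_a)$ then has its own hyperplane of non-differentiability.

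Fix $\delta\in(0,\frac12)$ and put $q=p/\delta$ and $M=Lq$. Our width requirement is

$$m\ge C\Big(k+\log\frac{nL}{\delta}\Big),\qquad p\ge\max\Big\{m,\ C\,\frac n\lambda\log^2\frac{n}{\lambda\delta}\Big\}. \tag{3}$$

### 3.3 On the Scaling Factor

We measure the size of the output before centering by the **output scale** $A=\alpha\|h_L^1\|$, evaluated at initialization.

**Claim 3.1.** *Under (3), with probability at least $1-\delta/10$,*

$$c\,\delta\,e^{-CL/m}\le\|h_L^1\|\le C\delta^{-1}e^{-cL/m}.$$

The proof is in Appendix A. So for $L\gg m$, the standard choice $\alpha=1$ gives an exponentially small output.

By homogeneity, training with $\alpha=\gamma^{L+1}$ and learning rate $\eta$ is the same as training with $\alpha=1$, weights drawn from $\mathcal N(0,\gamma^2)$, and learning rate $\gamma^2\eta$. By Claim 3.1, the scale required in Theorem 4.1 is reached by every

$$\gamma\ge\exp\big(C(k/m+L^{-1}\log M)\big).$$

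In a deep network this is a small correction to He initialization. Sussillo and Abbott (2014) proposed corrections of order $1/m$ to prevent vanishing gradients.

## 4 Main Results

**Theorem 4.1.** *Assume (3), and let $\Gamma=q^{C}e^{C(k-1)L/m}$. With probability at least $1-\delta$, the following holds for every $\alpha$ with $A\ge L^C\Gamma$. GD on the centered model with $\eta=1/\lambda_{\max}(P(0))$ satisfies $\ell(0)\le n/2$ and*

$$\ell(t)\le\Big(1-\frac1{L^2\,\Gamma}\Big)^t\ell(0)\qquad\text{for all }t\ge0.$$

For $k=1$ and the smallest widths allowed by (3), loss $\epsilon$ is reached in $L^2\,\mathrm{poly}(n,1/\lambda,1/\delta,\log L)\log\frac n\epsilon$ iterations. Up to logarithms, this is the dependence on depth previously obtained at width $L^{12}$.

In continuous time the output scale need not grow with depth, and it need not be tuned.

**Theorem 4.2.** *Let $k=1$ and assume (3). Consider either*

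*(a) the centered model with $A\ge Cn^3/(\lambda\delta^2)$, or*

*(b) the standardized model with $\min\{m,L\}\ge Cn^3/(\lambda^2\delta^4)$.*

*With probability at least $1-\delta$, every gradient flow exists for all $t\ge 0$ and satisfies $\ell(t)\le e^{-t/m}\ell(0)$. Moreover, for every $T>0$, GD satisfies $\limsup_{\eta\to0}\ell(\lfloor T/\eta\rfloor)\le e^{-T/m}\ell(0)$.*

Theorem 4.2 does not give a polynomial bound on $1/\eta$. Our polynomial-time guarantee is Theorem 4.1.

The last theorem shows which hypotheses are needed. Part (a) is the known dying ReLU effect (Lu, Shin, Su and Karniadakis, 2020), and part (b) is the ReLU analogue of the lower bound of Hu, Xiao and Pennington (2020).

**Theorem 4.3.** *Each statement holds with probability at least $1-\delta$.*

*(a) If $2^m\le(L-1)/\log(n/\delta)$, then GD never moves.*

*(b) Assume (3) and $m\le cL/\log M$. Let $\alpha=1$, with $b_a=0$ or with centering. Then GD has $\|f(t)\|\le e^{-cL/m}$ whenever $\eta t\le e^{cL/m}$.*

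*(c) Assume (3) and $m\le cL/\log M$. Let $k\ge2$, $n=2$ and $y_1=-y_2=e_1$. For every $A\ge M^C$ and every $\eta\le1/\lambda_{\max}(P(0))$, GD on the centered model has $\ell(t)\ge c\delta^2$ for all $t\le e^{cL/m}$.*

Fix the data and $\delta$, and take $p=m$. For the centered model at large output scale, Theorems 4.1 and 4.3 place the worst-case threshold for polynomial time at $m=\Theta(\log L)$ when $k=1$, and at $m=\Theta(L/\log L)$ when $k\ge2$.

## 5 Proof Overview

Let $H=(h_1^1,\dots,h_1^n)\in\mathbb R^{p\times n}$. The gradient of $\ell$ with respect to $W_2$ is $\sum_a\zeta_a(h_1^a)^\top$, where $\zeta_a=\alpha(\partial F_a/\partial z_2^a)^\top r_a$. For any vectors $\zeta_a$,

$$\Big\|\sum_a\zeta_a(h_1^a)^\top\Big\|_F^2\ge\sigma_n(H)^2\sum_a\|\zeta_a\|^2. \tag{4}$$

Since $\phi(z)=\phi'(z)z$ for every choice of $\phi'(0)$, we also have Euler's identity

$$\frac{\partial F_a}{\partial z_2^a}\,z_2^a=F_a. \tag{5}$$

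It is preserved under convex combinations of the derivative. So for $k=1$, every $g\in\alpha\sum_ar_a\partial F_a(\theta)$ satisfies

$$\|g\|\ \ge\ \sigma_n(H)\cdot\min_a\frac{\alpha|F_a|}{\|z_2^a\|}\cdot\|r\|. \tag{6}$$

The deep layers enter (6) only through the outputs. Along gradient flow the loss decreases, so outputs that start far from zero stay far from zero, whatever the deep layers do. This is the mechanism behind Theorem 4.2.

For GD we must also compare (6) with the largest eigenvalue of $P$. The difficulty is that each $\log\|h_L^a\|$ is a random walk with fluctuations of order $\sqrt{L/m}$. Independent walks would give a condition number exponential in $\sqrt{L/m}$. However, the difference of two such walks is a martingale whose increments have variance $O(s^2/m)$, where $s$ is the sine of the angle between the two features. We show that the sum of $\mathbb Es^2$ over the layers is bounded, so the walks stay together at every depth.

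We then divide each layer by its own random gain and show that all products of the normalized layers have polynomial norm. Their second singular values are exponentially small, which is why a second output is hard to fit.

## 6 Properties at Initialization

We assume (3) in this section. Adjusting its constant lets us divide failure probabilities by any fixed number.

The first lemma is used by Hanin and Nica (2020b). It holds because, for a Gaussian vector $w$, the sign of $w^\top u$ is independent of $ww^\top$.

**Lemma 6.1.** *Let $u$ be a unit vector, $W$ a Gaussian matrix with $m$ rows, $D=\mathrm{diag}(\mathbf 1\{Wu>0\})$ and $K=\mathrm{tr}\,D$. Then $K\sim\mathrm{Bin}(m,\frac12)$. Given $K$, the matrix $W^\top DW$ is distributed as $G^\top G$, where $G$ is Gaussian with $K$ rows.*

The next lemma describes how one layer acts on two inputs. Its proof is in Appendix B.

**Lemma 6.2.** *Let $m\ge C$, and let $u,v$ be unit vectors at an angle in $(0,\pi/2]$ with sine $s$. Let $U=\sqrt{2/m}\,\phi(Wu)$ and $V=\sqrt{2/m}\,\phi(Wv)$. Let $s'$ be the sine of the angle between $U$ and $V$, and let $\xi=\log(\|U\|/\|V\|)$. There is an event $\mathcal E$ of probability at least $1-Ce^{-cm}$, on which $U$ and $V$ are linearly independent, such that*

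$$\mathbb E[\sqrt{s'}\,\mathbf 1_{\mathcal E}]\le\sqrt s\,(1-cs-c/m), \tag{7}$$

$$\mathbb E[\xi\mathbf 1_{\mathcal E}]=0,\qquad\mathbb E[\xi^2\mathbf 1_{\mathcal E}]\le Cs^2/m, \tag{8}$$

$$\mathbb E[e^{\pm\xi}(1+\sqrt{s'})\mathbf 1_{\mathcal E}]\le1+\sqrt s. \tag{9}$$

**Proposition 6.3.** *With probability at least $1-\delta/10$, for all $a$ and all $i\ge2$,*

$$\sigma_n(H)\ge\sqrt{\lambda/2},\qquad0.9\le\|h_1^a\|\le1.1,\qquad\|z_2^a\|\le2\sqrt m,\qquad\|W_i\|\le3\sqrt p.$$

*Proof.* The last three bounds are standard Gaussian concentration. For the first, $H^\top H$ is an average of $p$ independent copies of $\psi\psi^\top$, where $\psi_a=\sqrt2\,\phi(g^\top x_a)$. The variable $\|\psi\|^2$ has sub-exponential norm at most $Cn$. Discarding the terms with $\|\psi\|^2>T=Cn\log(2n/\lambda)$ therefore leaves a mean whose smallest eigenvalue is at least $3\lambda/4$.

The matrix Chernoff bound (Tropp, 2012) states that for independent $n\times n$ matrices $0\preceq X_j\preceq TI$ with $\lambda_{\min}(\sum_j\mathbb EX_j)\ge\mu$, we have $\lambda_{\min}(\sum_jX_j)\ge2\mu/3$ except with probability $ne^{-\mu/(18T)}$. Apply it with $\mu=3\lambda p/4$. ∎

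Let $R_i^a=\|h_i^a\|/\|h_i^1\|$, and let $s_i^a$ be the sine of the angle between $h_i^a$ and $h_i^1$.

**Proposition 6.4.** *With probability at least $1-\delta/10$, for all $a\ge2$ and $1\le i\le L$, the vectors $h_i^a$ and $h_i^1$ are linearly independent, and*

$$c\delta/n\le R_i^a\le Cn/\delta,\qquad s_i^a\le M^Ce^{-ci/m}, \tag{10}$$

$$|\log R_L^a|\le C\sqrt{\frac n{m\delta}},\qquad s_L^a\le\frac{Cn^2}{\delta^2L}. \tag{11}$$

*Proof.* Condition on a first layer as in Proposition 6.3. Since $\|h_1^a\|^2$ has mean $1$ and variance $5/p$, we may also assume $|\log R_1^a|\le C\sqrt{n/(m\delta)}$ for all $a$.

Fix $a$ and drop it from the notation. Features have non-negative entries, so their angles are at most $\pi/2$ and Lemma 6.2 applies in layers $2,\dots,L$. Let $I_i$ indicate that its event has occurred in all of layers $2,\dots,i$. Then $\mathbb P(I_L=0)\le CLe^{-cm}$.

By (9), both processes $R_i^{\pm1}(1+\sqrt{s_i})I_i$ are non-negative supermartingales that start below $3$. The maximal inequality gives the bounds on $R_i$ in (10).

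Put $\omega_i=\mathbb E[\sqrt{s_i}I_i]$. By (7),

$$\omega_{i+1}\le(1-c/m)\,\omega_i-c\,\mathbb E[s_i^{3/2}I_i]. \tag{12}$$

This gives $\omega_i\le e^{-c(i-1)/m}$. By Jensen's inequality it also gives $\omega_{i+1}\le\omega_i-c\omega_i^3$, so $\omega_L\le C/\sqrt L$. Markov's inequality yields both bounds on the angles.

Finally, summing (12) gives $\sum_i\mathbb E[s_i^2I_i]\le C$. By (8), the martingale $\sum_{i\ge2}I_i\log(R_i/R_{i-1})$ has second moment at most $C/m$. Chebyshev's inequality bounds $\log R_L$, and a union bound over $a$ finishes the proof. ∎

Now fix one input and drop its index. Let $u_i=h_i/\|h_i\|$, let $D_i=\mathrm{diag}(\mathbf 1\{z_i>0\})$, and define the normalized layers

$$\nu_i=\|D_iW_iu_{i-1}\|,\qquad B_i=D_iW_i/\nu_i\quad(i\le L),\qquad B_{L+1}=W_{L+1}.$$

Then $B_iu_{i-1}=u_i$ for $i\le L$.

**Proposition 6.5.** *With probability at least $1-\delta/10$, the following hold for every input. For all $i\le L$, we have $\nu_i\ge1$, and every entry of $W_iu_{i-1}$ has absolute value at least $M^{-C}$. Moreover,*

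$$\sum_{i=2}^L\max_{i\le j\le L}\|B_{j:i}\|\le Lq^C, \tag{13}$$

$$\sigma_2(B_{j:i})\le M^Ce^{-c(j-i+1)/m}\qquad(2\le i\le j\le L), \tag{14}$$

$$\sigma_k(B_{L+1:2})\ge q^{-C}e^{-C(k-1)L/m},\qquad\|W_{L+1}u_L\|\ge c\delta/n. \tag{15}$$

*Proof.* Given the earlier layers, $W_iu_{i-1}$ is a Gaussian vector. This gives the bounds on its entries, on $\nu_i$ and on $\|W_{L+1}u_L\|$. Except with probability $nLe^{-cm}$, every layer has $K\ge m_i/4$ active neurons on every input. In the expectations below, all quantities are set to $0$ once this fails.

*Upper bounds.* Fix $i$ and a coordinate vector $e$. Let $v_j=B_{j:i}e$, and let $\varrho_j$ be its distance from the line through $u_j$. Split $v_{j-1}$ into its components along and orthogonal to $u_{j-1}$. Lemma 6.1 gives

$$\varrho_j=\varrho_{j-1}\frac{\chi'_{K-1}}{\chi_K},\qquad\|v_j\|\le\|v_{j-1}\|+X_j,\qquad X_j=\varrho_{j-1}\frac{\chi'_K}{\chi_K}.$$

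Given $K$, each numerator is independent of the denominator. Writing $\mathsf G$ for the gamma function, the moments of the chi distribution give

$$\mathbb E\frac{\chi'_{K-1}}{\chi_K}=1,\qquad\mathbb E\frac{\chi'_K}{\chi_K}\le2,\qquad\mathbb E\sqrt{\frac{\chi'_{K-1}}{\chi_K}}=\frac{\mathsf G(\frac K2-\frac14)^2}{\mathsf G(\frac K2-\frac12)\,\mathsf G(\frac K2)}\le e^{-c/m}.$$

The last step uses $(\log\mathsf G)''(x)\ge1/x$ and $K\le m$. Thus $\mathbb EX_j\le2$, while $\mathbb E\sqrt{X_j}$ and $\mathbb E\sqrt{\varrho_j}$ are at most $Ce^{-c(j-i)/m}$.

Markov's inequality and a union bound give $X_j,\varrho_j\le M^Ce^{-c(j-i)/m}$ for all $i,j,e$ and all inputs. This proves (14), because $\sigma_2(B_{j:i})\le\|(I-u_ju_j^\top)B_{j:i}\|\le\sum_e\varrho_j$.

It also shows that the terms $X_j$ with $j-i>Cm\log M$ sum to at most $1$ over all $i,j,e$. At most $CLpm\log M$ terms remain, each with mean at most $2$. Since $\log M\le Cp$ and $\|B_{j:i}\|\le\sum_e\|v_j\|$, Markov's inequality gives (13).

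*Lower bound.* For $k=1$ we have $\sigma_1(B_{L:2})\ge1$. For $k\ge2$ and $l\le k$, let $d_l$ be the distance from $B_{L:2}e_l$ to the span of the other vectors $B_{L:2}e_{l'}$, $l'\le k$. By Lemma 6.1, each layer multiplies the corresponding distance by a ratio $\chi'_{K-k+1}/\chi_K$ of possibly dependent variables. By Cauchy–Schwarz, the inverse ratio has conditional mean at most $\sqrt{K/(K-k-1)}\le1+Ck/m$. Hence

$$\mathbb E\,\sigma_k(B_{L:2})^{-1}\le\sum_l\mathbb E\,d_l^{-1}\le k\,e^{CkL/m}.$$

The restriction of $W_{L+1}$ to the top $k$ left singular vectors of $B_{L:2}$ is a $k\times k$ Gaussian matrix. By the same distance argument, its smallest singular value is below $\epsilon$ with probability at most $k^2\epsilon$. Markov's inequality and $k\le2(k-1)$ give (15). ∎

## 7 Proof of the Main Theorems

From now on we condition on the events of Claim 3.1 and Propositions 6.3–6.5. The quantities $u_i,D_i,\nu_i,B_i,R_i^a$ always refer to initialization. Let

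$$\widehat F(\theta)=F(\theta)/\|h_L^1(\theta(0))\|,\qquad J(\theta)=\nabla\widehat F(\theta),\qquad J_0=J(\theta(0)).$$

Then $\alpha F=A\widehat F$ and $P=A^2JJ^\top$.

### 7.1 The Network Near Initialization

**Lemma 7.1.** *Suppose that all consecutive products of a sequence of at most $L+1$ matrices $B_i$ have norm at most $N_0$, where $N_0\ge1$. If $\|\widetilde B_i-B_i\|\le\rho\le1/(4LN_0)$ for all $i$, then $\|\widetilde B_{j:i}-B_{j:i}\|\le4LN_0^2\rho$.*

*Proof.* Expand the product. There are at most $(2L)^s$ terms with $s$ perturbations, each of norm at most $N_0^{s+1}\rho^s$. Sum over $s\ge1$. ∎

**Claim 7.2.** *There is $N=M^C$ such that, on the ball $\|\theta-\theta(0)\|\le1/N$, no pre-activation changes sign, and $\widehat F$ and its first two derivatives have norm at most $N$. Moreover,*

$$1\le\|J_0\|\le Lq^C,\qquad\sigma_{nk}(J_0)\ge\sigma:=q^{-C}e^{-C(k-1)L/m}. \tag{16}$$

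*Proof.* Fix an input $x_a$ and perturb each $W_i$ by $\Delta_i$. Put $\widetilde B_i=D_i(W_i+\Delta_i)/\nu_i$ and $\widetilde B_{L+1}=W_{L+1}+\Delta_{L+1}$, so that $\|\widetilde B_i-B_i\|\le\|\Delta_i\|$. Restrict the first layer to the line through $x_a$. By (13), Lemma 7.1 applies with $N_0=M^C$.

So on a ball of radius $M^{-C}$, the vector $(W_i+\Delta_i)\widetilde B_{i-1:1}x_a$ differs from $W_iu_{i-1}$ by less than the smallest absolute entry of $W_iu_{i-1}$. By induction on $i$, no sign changes, and

$$\widehat F_a=R_L^a\,\widetilde B_{L+1:1}x_a.$$

The first two derivatives are sums of at most $(L+1)^2$ terms, each containing at most three consecutive products. Together with (10), this gives the bounds on the ball.

At initialization, the derivative of $\widehat F_a$ in $W_i$ has norm at most $R_L^a\|B_{L+1:i+1}\|$, so (13) gives $\|J_0\|\le Lq^C$. The derivative of $\widehat F_1$ in $W_{L+1}$ has norm $1$.

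For the last bound, let $Z_a=\partial\widehat F_a/\partial z_2^a$. Then $Z_aW_2=R_L^aB_{L+1:2}/\|h_1^a\|$, so $\sigma_k(Z_a)\ge R_L^a\,\sigma_k(B_{L+1:2})/(4\sqrt p)$. By (4), $\sigma_{nk}(J_0)\ge\sigma_n(H)\min_a\sigma_k(Z_a)$. Now use (10) and (15). ∎

For GD we use the variable $w=A(\theta-\theta(0))$. As a function of $w$, the prediction $f$ has derivative $J$ and second derivative at most $N/A$. The update is

$$w(t+1)=w(t)-\tau J^\top r(t),\qquad\tau=\eta A^2. \tag{17}$$

The condition $\eta\le1/\lambda_{\max}(P(0))$ becomes $\tau\le\|J_0\|^{-2}$, which implies $\tau\le1$.

### 7.2 Proof of Theorem 4.1

Let $\rho=8N\sqrt n/\sigma^2$. The hypothesis on $A$ implies $A\ge32N^3\sqrt n/\sigma^3$. Hence the set $\|w\|\le\rho$ lies in the ball of Claim 7.2, and on it $\|J-J_0\|\le\sigma/4$. There the singular values of $J$ lie in $[\sigma/2,\frac54\|J_0\|]$, so

$$\|I-\tau JJ^\top\|\le\max\{9/16,\ 1-\tau\sigma^2/4\}=1-\tau\sigma^2/4.$$

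We prove two properties by induction on $t$:

- $\mathcal A(t)$: $\ \|r(t)\|\le(1-\tau\sigma^2/8)^t\|r(0)\|$.
- $\mathcal B(t)$: $\ \|w(t)\|\le\rho$.

Both hold at $t=0$, and $\|r(0)\|=\|y\|\le\sqrt n$. If $\mathcal A(0),\dots,\mathcal A(t)$ and $\mathcal B(0),\dots,\mathcal B(t)$ hold, then (17) gives

$$\|w(t+1)\|\le\tau N\sum_{s\le t}\|r(s)\|\le\rho,$$

which is $\mathcal B(t+1)$. We may therefore apply Taylor's theorem on the segment from $w(t)$ to $w(t+1)$:

$$\|r(t+1)\|\le\Big(1-\frac{\tau\sigma^2}4\Big)\|r(t)\|+\frac{N^3\tau^2}{2A}\|r(t)\|^2\le\Big(1-\frac{\tau\sigma^2}8\Big)\|r(t)\|.$$

This proves $\mathcal A(t+1)$. With $\tau=\|J_0\|^{-2}$, (16) gives $\tau\sigma^2/8\ge1/(L^2\Gamma)$. ∎

### 7.3 Proof of Theorem 4.2

Let $\Lambda=\alpha\min_a|F_a(\theta(0))|$. In both models $\|r(0)\|\le2\sqrt n$. The theorem follows from the next two claims.

**Claim 7.3.** *In both cases, $\Lambda\ge200n/\lambda$ except with additional probability $\delta/5$.*

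*Proof.* In case (a), (10) and (15) give $\Lambda\ge cA\delta^2/n^2$, which suffices.

In case (b), the initial outputs almost surely have positive variance, because $h_L^2\ne h_L^1$. By (11), for a constant $c_1$ that we may take as small as we wish,

$$\epsilon:=\max_a\frac{\|h_L^a-h_L^1\|}{\|h_L^1\|}\le\frac{c_1\lambda\delta^{3/2}}n.$$

Now use the randomness of $W_{L+1}$. Except with probability $\delta/5$, we have $|\widehat F_1|\ge\delta/10$ and $\sum_a(\widehat F_a-\widehat F_1)^2\le10n\epsilon^2/\delta$. Then $\min_a|\widehat F_a|\ge\delta/20$, and the numbers $\widehat F_a$ have standard deviation at most $4c_1\lambda\delta/n$. The ratio of these two quantities is $\Lambda$. ∎

**Claim 7.4.** *If $\Lambda\ge200n/\lambda$, the conclusions of Theorem 4.2 hold.*

*Proof.* Along an absolutely continuous curve, at almost every time, each pre-activation that vanishes has derivative zero. By induction over the layers, $\frac d{dt}F_a=\langle g,\dot\theta\rangle$ at such times for every $g\in\partial F_a(\theta)$. This is the chain rule of Bolte and Pauwels (2021). So every gradient flow satisfies $\dot\ell=-\|\dot\theta\|^2$ almost everywhere.

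It follows that each residual changes by at most $2\|r(0)\|\le\Lambda/2$. Since $r_a-\alpha F_a$ is constant, we have $\alpha|F_a|\ge\Lambda/2$ at all times.

Let $\rho=\frac18\sqrt{\lambda m/n}$. On the ball $\|\theta-\theta(0)\|\le\rho$, each $h_1^a$ moves by at most $\sqrt{2/p}\,\rho$. By Proposition 6.3, on this ball

$$\sigma_n(H)\ge\sqrt{\lambda/2}-\sqrt{2n/p}\,\rho\ge\sqrt\lambda/2,\qquad\|z_2^a\|\le2\sqrt m+6\rho\le3\sqrt m.$$

While the flow is in the ball, (6) gives $\|\dot\theta\|\ge\beta\|r\|$ with $\beta=\sqrt\lambda\,\Lambda/(12\sqrt m)$. So, as long as $r\neq0$,

$$\dot\ell\le-2\beta^2\ell,\qquad\frac d{dt}\|r\|=-\frac{\|\dot\theta\|^2}{\|r\|}\le-\beta\|\dot\theta\|.$$

The path therefore has length at most $2\sqrt n/\beta\le0.96\rho$, and it never leaves the ball. Since $2\beta^2\ge1/m$, the first conclusion follows.

For the second, interpolate the GD iterates linearly with time step $\eta$, and stop them on leaving the ball. These curves are uniformly Lipschitz. Along any sequence $\eta\to0$, a subsequence converges uniformly to a curve that is a gradient flow up to the limit of the stopping times (Aubin and Cellina, 1984, Theorem 1.4.1). Gradient flows stay within distance $0.96\rho$ of $\theta(0)$, so for small $\eta$ no stopping occurs before time $T$. The bound follows from the continuity of $\ell$. ∎

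Theorem 4.3 is proved in Appendix C.

## 8 Conclusion

A plain ReLU network with one centered and rescaled output can be trained in polynomial time at width logarithmic in its depth, and no smaller order of width works. With one output, the exponential slowdown of narrow networks is removed by a fixed affine map of the output. With two outputs it persists at every large scale.

Three questions remain open. We do not know whether a polynomially small learning rate suffices for the standardized model. Theorem 4.3(c) does not cover intermediate output scales or larger learning rates. Finally, the width needed by ReLU networks with neither centering nor rescaling is still unknown.

## Appendix

### A Proof of Claim 3.1

By Lemma 6.1, the ratios $\|h_i\|/\|h_{i-1}\|$ are independent and distributed as $\sqrt{2/m_i}\,\chi_K$. The variable $x=2K/m_i\in[0,2]$ has mean $1$ and variance $1/m_i$.

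On $[0,2]$ we have $\sqrt x\le1+\frac12(x-1)-c(x-1)^2$. So each ratio has mean at most $\mathbb E\sqrt x\le1-c/m_i$.

For $x\ge\frac12$ we have $1/x\le1-(x-1)+2(x-1)^2$, and the right side is positive for all $x$. Also $\mathbb E\chi_K^{-2}=1/(K-2)$. So the inverse square of each ratio, restricted to $K\ge m_i/4$, has mean at most $1+C/m$. This restriction fails in some layer with probability at most $Le^{-cm}$. Markov's inequality gives both bounds. ∎

### B Proof of Lemma 6.2

Let $\vartheta$ be the angle, and put $\Delta=\|u-v\|=2\sin(\vartheta/2)$. The quantities $\vartheta,\Delta,s$ are within constant factors of each other. Define

$$S=\frac{U+V}2,\qquad T=\frac{U-V}\Delta,\qquad g=(g_1,g_2,g_3)=\big(\|S\|^2,\|T\|^2,\langle S,T\rangle\big).$$

Since $\phi$ is $1$-Lipschitz, $g$ is an average of $m$ i.i.d. vectors whose sub-exponential norm is bounded uniformly in $\vartheta$. Let $\bar g$ be their mean and $\Sigma$ their covariance.

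The formula of Cho and Saul (2009) reads

$$\varkappa:=\mathbb E\langle U,V\rangle=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi.$$

So $\bar g=\big(\frac{1+\varkappa}2,\frac{2(1-\varkappa)}{\Delta^2},0\big)$. This tends to $(1,1,0)$ as $\vartheta\to0$, and its first two coordinates are bounded away from $0$ on $(0,\pi/2]$.

Let $\mathcal E=\{\|g-\bar g\|\le c_0\}$ for a small constant $c_0$. By Bernstein's inequality, $\mathbb P(\mathcal E)\ge1-Ce^{-cm}$. On $\mathcal E$ we have $g_1g_2-g_3^2\ge c$, so $U$ and $V$ are linearly independent. Their squared norms are $g_1+\Delta^2g_2/4\pm\Delta g_3$, which are close to $1$.

*Proof of (7).* We have $\|U\wedge V\|^2=\Delta^2(g_1g_2-g_3^2)$ and $s^2=\Delta^2(1-\Delta^2/4)$. Therefore

$$\sqrt{s'/s}=\Psi_\Delta(g):=\left(\frac{g_1g_2-g_3^2}{(1-\Delta^2/4)\big((g_1+\Delta^2g_2/4)^2-\Delta^2g_3^2\big)}\right)^{1/4}.$$

On the ball defining $\mathcal E$, the function $\Psi_\Delta$ and its first three derivatives are bounded uniformly in $\vartheta$. Taylor's theorem gives, uniformly in $\vartheta$,

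$$\mathbb E[\Psi_\Delta(g)\mathbf 1_{\mathcal E}]=\Psi_\Delta(\bar g)+\frac{\Upsilon(\vartheta)}m+O(m^{-3/2}),\qquad\Upsilon=\tfrac12\mathrm{tr}\big(\nabla^2\Psi_\Delta(\bar g)\,\Sigma\big)=O(1).$$

For the first term, $\Psi_\Delta(\bar g)^4=1-(\varkappa^2-\cos^2\vartheta)/s^2$. Since $\varkappa-\cos\vartheta\ge c\vartheta^3$ and $\varkappa\ge1/\pi$, we get $\Psi_\Delta(\bar g)\le1-cs$.

For the second term, let $\vartheta\to0$. A coordinate pair of $(\sqrt m\,S,\sqrt m\,T)$ converges, with all moments, to $\sqrt2\,\mathbf 1\{Z>0\}(Z,Z')$, where $Z,Z'$ are independent standard normals. Hence

$$\Sigma\to\begin{pmatrix}5&1&0\\1&5&0\\0&0&2\end{pmatrix},\qquad\nabla^2\Psi_\Delta(\bar g)\to\frac1{16}\begin{pmatrix}5&-1&0\\-1&-3&0\\0&0&-8\end{pmatrix},\qquad\Upsilon\to-\frac14.$$

So $\Upsilon\le-1/8$ for $\vartheta$ below some universal $\vartheta_0>0$, which gives (7) for large $m$. For $\vartheta\ge\vartheta_0$, the term $-cs$ dominates all terms of order $1/m$, and (7) holds again.

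*Proof of (8).* Exchanging $u$ and $v$ changes the signs of $g_3$ and $\xi$, and it preserves $\mathcal E$ and the law of $g$. So $\mathbb E[\xi\mathbf 1_{\mathcal E}]=0$. On $\mathcal E$ we have $|\xi|\le C\Delta|g_3|$, and $\mathbb Eg_3^2\le C/m$.

*Proof of (9).* On $\mathcal E$ we have $|\xi|\le C$ and $\sqrt{s'}\le C\sqrt s$. By (7) and (8),

$$\mathbb E[e^{\pm\xi}\mathbf 1_{\mathcal E}]\le1+\frac{Cs^2}m,\qquad\mathbb E[e^{\pm\xi}\sqrt{s'}\,\mathbf 1_{\mathcal E}]\le\sqrt s-cs^{3/2}+\frac{Cs^{3/2}}{\sqrt m}.$$

For large $m$ the sum is at most $1+\sqrt s$. ∎

### C Proof of Theorem 4.3

**Part (a).** Given a non-zero input, each of layers $2,\dots,L$ has all pre-activations strictly negative with probability $2^{-m}$. So a given sample survives all layers with probability at most $\exp(-(L-1)2^{-m})\le\delta/n$. If no sample survives, then almost surely $F$ vanishes near $\theta(0)$ and the gradient is zero.

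In the other two parts, $\epsilon$ denotes a quantity $e^{-cL/m}$ whose constant may decrease from line to line. Because $m\le cL/\log M$, factors $M^C$ can be absorbed into $\epsilon$.

**Part (b).** By Claim 3.1, $A\le\epsilon$. On the ball of Claim 7.2, we have $\|f\|\le2AN\le\epsilon$ and $\|\nabla\ell\|\le AN(\sqrt n+2AN)\le\epsilon$. So GD stays in this ball while $\eta t\le1/(N\epsilon)$.

**Part (c).** We work on a ball of radius $M^{-C}$ around $\theta(0)$, shrinking it as needed. By (10), (15) and Claim 7.2, on this ball $\|\widehat F_1\|$ and $\|\widehat F_2\|$ lie in $[M^{-C},M^C]$, and $\|J\|\le\frac54\|J_0\|$.

*Step 1: the two outputs stay nearly parallel.* Let $j=\lceil L/2\rceil$. For $i>j$, (10) gives $\|W_i(u_{i-1}^1-u_{i-1}^2)\|\le\epsilon$. This is below the bound on entries in Proposition 6.5, so both inputs have the same $D_i$. Using the normalized layers of the first input, on the ball we get

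$$(\widehat F_1,\widehat F_2)=\widetilde B_{L+1}\,\widetilde B_{L:j+1}\;\frac{\big(h_j^1(\theta),\,h_j^2(\theta)\big)}{\|h_j^1(\theta(0))\|}.$$

The first and last factors have norm at most $M^C$. By (13) and (14), all consecutive products of the matrices $e^{c/m}\wedge^2B_i$, $j<i\le L$, have norm at most $M^C$. Applying Lemma 7.1 to them gives $\|\wedge^2\widetilde B_{L:j+1}\|\le\epsilon$. Hence $\|\widehat F_1\wedge\widehat F_2\|\le\epsilon$ on the ball.

*Step 2: slow directions.* Let $\beta=\langle\widehat F_1,\widehat F_2\rangle/\|\widehat F_1\|^2$ and $\Xi=\widehat F_2-\beta\widehat F_1$. On the ball, $\|\Xi\|\le\epsilon$ and the second derivative of $\Xi$ is at most $M^C$. Taylor's theorem with increment $\sqrt\epsilon$ gives $\|\nabla\Xi\|\le M^C\sqrt\epsilon$ on the ball of half the radius.

Let $Q(\theta)$ be the orthogonal projection of $\mathbb R^{2k}$ onto $\{(-\beta v,v):v\perp\widehat F_1\}$. It has rank $k-1$ and is $M^C$-Lipschitz in $\theta$. For $v\perp\widehat F_1$ we have $J^\top(-\beta v,v)=(\nabla\Xi)^\top v$. So

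$$\|J^\top Q\|\le\epsilon. \tag{18}$$

*Step 3: all other directions are fast.* At initialization, the perturbation $v(u_L^1)^\top$ of $W_{L+1}$ moves $(\widehat F_1,\widehat F_2)$ by $(v,R_L^2\langle u_L^1,u_L^2\rangle v)$, where superscripts are sample indices. Choose $\psi$ with $H^\top\psi=(0,1)^\top$ and $\|\psi\|\le\sqrt{2/\lambda}$. By (5), the perturbation $z_2^2\psi^\top$ of $W_2$ moves the outputs by $(0,\widehat F_2)$.

These $k+1$ directions show that $\sigma_{k+1}(J_0)\ge M^{-C}$, and a bound of the same form holds on the ball. For a unit vector $g\in\ker Q$, apply the min-max principle to the $k$-dimensional span of $g$ and the range of $Q$. With (18), this gives $\|J^\top g\|\ge\sigma_{k+1}(J)-\epsilon$. So for some $\mu=M^{-C}\le\frac14$,

$$\|J^\top g\|^2\ge\mu\|g\|^2\qquad\text{for all }g\in\ker Q. \tag{19}$$

*Step 4: the slow part of the residual is large at the start.* At initialization $\beta>0$, because $\|u_L^1-u_L^2\|\le\epsilon$. Since $r(0)=(-e_1,e_1)$,

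$$\|Qr(0)\|=\frac{1+\beta}{\sqrt{1+\beta^2}}\,\mathrm{dist}(e_1,\mathbb R\widehat F_1)\ge c\delta.$$

The last inequality fails with probability at most $\delta/10$, as the direction of $\widehat F_1$ is uniform.

*Step 5: it stays large.* Write $Q_t=Q(\theta(t))$, $g_t=(I-Q_t)r(t)$ and $d_t=\|w(t+1)-w(t)\|$. Suppose that the iterates up to time $t$ are in the ball and have $\|r\|\le4$. By (17) and (18),

$$d_t\le\tau(N\|g_t\|+\epsilon).$$

For a step inside the ball, the Taylor remainder in $r(t+1)$ and the change $\|Q_{t+1}-Q_t\|$ are both at most $M^Cd_t/A$. By (19) and $\tau\|J\|^2\le25/16$, the compression of $I-\tau JJ^\top$ to $\ker Q_t$ has norm at most $1-\tau\mu$. So for $A\ge M^C$,

$$\|g_{t+1}\|\le(1-\tau\mu/2)\|g_t\|+\tau\epsilon,\qquad\big|\,\|Q_{t+1}r(t+1)\|-\|Q_tr(t)\|\,\big|\le\tau\epsilon+M^Cd_t/A.$$

Now fix $\epsilon$, and sum these inequalities for $t\le\epsilon^{-1/2}$, using $\tau\le1$ and $\|r(0)\|=\sqrt2$. We obtain

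$$\|g_t\|\le2,\qquad\sum_{s\le t}d_s\le CN/\mu,\qquad\big|\,\|Q_tr(t)\|-\|Q_0r(0)\|\,\big|\le\sqrt\epsilon+M^C/A.$$

For $A\ge M^C$, the second bound keeps the next iterate in the ball, and the other two keep $\|r\|\le4$. This closes the induction. By Step 4, $\ell(t)\ge\frac12\|Q_tr(t)\|^2\ge c\delta^2$ for all $t\le\epsilon^{-1/2}$. ∎
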